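\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cost}{cost}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathcal R}
\newcommand{\m}{\mathfrak m}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Percolation Threshold for Large-Scale Ptychography\\ with Nonconvex Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ptychography measures phase only locally, so at a fixed dose its errors can accumulate across a large specimen. We determine when total variation (TV) regularization of the phase stops this accumulation. For locally well-posed experiments, we bound the error of every global minimizer of the regularized model at each pixel, independently of the image size. For random piecewise constant objects, this yields a sharp threshold. If the flat regions percolate, saturating penalties such as logarithmic and transformed TV recover the object with error proportional to the noise level, under Gaussian or Poisson noise. If the flat regions are subcritical, no estimator recovers the phase. For pure phase objects and bounded penalties, recovery extends to an unknown probe on a raster scan, with no prior information on its values. Finally, we construct an object that saturating penalties recover, but on which TV and the weighted difference of anisotropic and isotropic TV fail for every regularization parameter.
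\end{abstract}

\section{Introduction}

In ptychography, a localized probe is moved across a specimen and a diffraction intensity is recorded at each position. Overlap between the positions links the local phases into one image. Uniqueness is known for random probes \cite{CF}, and there are algorithms with noise bounds that depend on the size of the specimen \cite{PS}.

When the probe is unknown, new ambiguities arise. A linear phase can be moved between the probe and the object, and a raster scan also admits periodic artifacts \cite{Fan}. The uniqueness theory in \cite{FC,Fan} removes the periodic artifacts by perturbing the scan, and it uses prior information on the phase of the probe.

Large specimens pose a separate difficulty. Iwen, Merhi and Perlmutter \cite{IMP} showed that the worst-case noise amplification of phase retrieval from local measurements grows with the size of the signal, for every algorithm. For the related problem of synchronizing phases on the planar grid, Abbe et al.\ \cite{Abbe} proved that arbitrarily weak noise destroys long-range phase information. Prior knowledge of the object is a natural remedy.

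A standard prior is total variation (TV), used for phase retrieval in \cite{Chang16,Chang18}. Bui and Di \cite{BD} proposed the weighted difference of anisotropic and isotropic TV (AITV) \cite{Lou} for large-scale ptychography and observed better phase images than with TV. They proved conditional convergence of a stochastic ADMM algorithm to stationary points, and they suggested logarithmic \cite{ZZZ} and transformed \cite{Huo} TV for further study. These works do not bound the distance from the solution of the model to the true object. Such bounds are available for linear measurements \cite{NW,Huo}, including pixelwise bounds for denoising \cite{Zhang}. It is also known that suitable nonconvex penalties preserve contrast that convex ones lose \cite{Nik,WLW}.

Here we ask whether a regularized model can reconstruct an arbitrarily large specimen at a fixed dose, and whether the choice of penalty matters. Call a penalty \emph{saturating} if its slope is positive at zero and tends to zero for large jumps. Under a local well-posedness condition, which we verify for several classes of experiments, we prove the following.
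\begin{enumerate}
\item Every global minimizer obeys a deterministic error bound at each pixel that does not involve the image size (Theorem~\ref{thm:main}).
\item Let the phase be constant on the clusters of bond percolation with parameter $q$. For every $q>1/2$, saturating penalties give mean squared error $O(\sigma^2)$ at every pixel, where $\sigma$ is a small noise level. AITV does the same for $q$ near $1$. For $q<1/2$, no estimator recovers the phase (Theorem~\ref{thm:threshold}).
\item For pure phase objects and bounded saturating penalties, recovery for $q>1/2$ persists when the probe is unknown (Theorem~\ref{thm:blind}).
\item On an explicit object that saturating penalties recover, TV and AITV have an error bounded away from zero, however small the noise and however they are tuned (Theorem~\ref{thm:tv}).
\end{enumerate}
The impossibility statement adapts the Mermin--Wagner mechanism of \cite{Abbe}; see also \cite{MS}. We know of no earlier counterpart of the other statements. The proof of the main bound is a contour argument of Peierls type. It borrows minimum-cost phase unwrapping from \cite{Cos} and the use of greedy lattice animals from \cite{CGGK}.

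Section~\ref{sec:model} sets up the models, and Section~\ref{sec:stab} develops the deterministic bound. Section~\ref{sec:rec} contains the three recovery theorems, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

\section{Mathematical Model}\label{sec:model}

Pixels are points of $\Z^2$, with unit vectors $\mathbf e_1,\mathbf e_2$. An edge is a pair $e=(x,x+\mathbf e_i)$, and $\nabla_e f=f_{x+\mathbf e_i}-f_x$. Two edges are \emph{adjacent} if they lie on a common unit square, that is, if their dual edges share a vertex. Paths of edges and the distance $d$ between edges refer to this adjacency. Edges with a common endpoint are at distance at most $2$.

An \emph{animal} is a finite, nonempty, connected set of edges. A \emph{contour} $\gamma$ is the set of edges crossed by a simple cycle of the dual lattice, and $\inte\gamma$ is the set of pixels that it encloses. We write $P^r$ for the set of edges within distance $r$ of $P$, so that $|P^r|\le C(1+r)^2|P|$. For a function $f$ on edges, $f(P)=\sum_{e\in P}f_e$ and $f^2(P)=\sum_{e\in P}f_e^2$. Norms without a subscript are Euclidean.

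The specimen occupies $\Lambda=\{1,\dots,n\}^2$ and is surrounded by free space. For a fixed $a\in(0,1]$, the true object $z$ belongs to
\[
\mathcal Z=\{w\in\C^{\Z^2}:\ a\le|w_x|\le1\text{ for all }x,\quad w_x=1\text{ for }x\notin\Lambda\}.
\]
The case $a=1$ describes pure phase objects. The probe $\omega$ is supported in $Q=\{0,\dots,\ell-1\}^2$ with $\ell\ge2$. Let $\F$ be the unitary $m\times m$ Fourier transform with zero padding, where $m\ge2\ell-1$. The scan positions are $j\in s\Z^2$ with $1\le s\le\ell-1$. We put $(S_jw)_u=w_{j+u}$ for $u\in Q$ and
\[
M_j(w)=|\F(\omega\circ S_jw)|,
\]
where the product and the modulus are entrywise. Let $W_j$ be the set of edges inside the window $j+Q$, and let $r_0$ be its diameter. Every edge lies in some $W_j$.

We observe intensities $d_j$ for the windows that meet $\Lambda$. For the other windows we set $d_j=M_j(z)^2$, which is known. The noise in window $j$ has size $\eta_j=\|\sqrt{d_j}-M_j(z)\|$.

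\subsection{Regularized models}

We use the amplitude fidelity of \cite{BD} and penalize the gradient of the phase:
\begin{equation}\label{eq:model}
\min_{w\in\mathcal Z}\ E(w)=\sum_jf_j(w)+\Reg(w),\qquad f_j(w)=\tfrac12\|M_j(w)-\sqrt{d_j}\|^2 .
\end{equation}
Let $\sgn w=w/|w|$ and $\xi_e(w)=|\nabla_e\sgn w|$. The first choice of regularizer is AITV,
\begin{equation}\label{eq:aitv}
\Reg(w)=\lambda\sum_x\Big(\xi_{x,1}+\xi_{x,2}-\alpha\sqrt{\xi_{x,1}^2+\xi_{x,2}^2}\Big),\qquad 0\le\alpha<1,
\end{equation}
where $\xi_{x,i}=\xi_{(x,x+\mathbf e_i)}(w)$. For $a=1$, this is the regularizer of \cite{BD} up to the boundary condition. The second choice is a \emph{saturating penalty},
\begin{equation}\label{eq:sat}
\Reg(w)=\lambda^2\sum_e\rho\big(\xi_e(w)/\lambda\big).
\end{equation}
Here $\rho$ is concave and nondecreasing, $\rho(0)=0$, and its right derivative satisfies $\rho'(0)=1$ and $\rho'(\infty)=0$. Examples are the logarithmic penalty $\log(1+t)$, the transformed penalty $t/(1+t)$, and the capped penalty $\min(t,1)$. Minimizers of \eqref{eq:model} exist by compactness, and $\hat z$ denotes any one of them.

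\subsection{Random noise and random objects}\label{sec:random}

By \emph{noise of level $\sigma$} we mean either of the models
\[
d_j=\big(M_j(z)+\sigma\mathcal N(0,I)\big)^2,\qquad d_j=\sigma^2\,\mathrm{Poisson}\big(M_j(z)^2/\sigma^2\big),
\]
with independent entries given $z$. In the second model, $\sigma^{-2}$ is proportional to the dose.

The \emph{percolation object} with parameter $q\in(0,1)$ is a version of the divide-and-color model \cite{Hag}. Each edge with an endpoint in $\Lambda$ is open with probability $q$, independently, and all other edges are open. A cluster is a set of pixels forming a connected component under the open edges. The infinite cluster has phase $0$, and the finite clusters receive independent uniform phases. The magnitudes $|z_x|\in[a,1]$, $x\in\Lambda$, are arbitrary and deterministic.

\section{Stability Analysis}\label{sec:stab}

For $w\in\mathcal Z$ and $e=(x,x')$, let $g_e(w)\in(-\pi,\pi]$ be the increment of $\arg(w/z)$ along $e$. Put
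\[
h_e(w)^2=g_e(w)^2+(|w_x|-|z_x|)^2+(|w_{x'}|-|z_{x'}|)^2,\qquad D_j(w)=\|M_j(w)-M_j(z)\|.
\]
Since $M_j$ is Lipschitz and ignores a constant phase,
\begin{equation}\label{eq:upper}
D_j(w)\le C\sum_{e\in W_j}h_e(w).
\end{equation}
The same inequality holds with any element of $\mathcal Z$ in place of $z$. We assume a local converse.

\begin{assumption}\label{ass}
There are $C_0\ge1$ and $\theta\in(0,1)$ such that, for all $w\in\mathcal Z$ and all edges $e$,
\[
h_e(w)^2\le C_0\sum_j\theta^{d(e,W_j)}D_j(w)^2 .
\]
\end{assumption}

This assumption controls only magnitudes and phase differences between neighboring pixels. It allows the phase to drift across the image. We call $\omega$ \emph{uniformly stable} if the assumption holds, with common constants, for all $n$, all $z\in\mathcal Z$, and all probes in a neighborhood of $\omega$ in $\C^Q$. Let $v=(\ell-1,\ell-1)$.

\begin{proposition}\label{prop:examples}
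\begin{enumerate}
\item[(a)] For $s=1$, every probe with $\omega_0\omega_v\ne0$ and $|\omega_0\omega_{v-\mathbf e_i}|\ne|\omega_v\omega_{\mathbf e_i}|$, $i=1,2$, is uniformly stable. In particular, almost every probe is.
\item[(b)] For any $s$, every probe with nonzero entries and $a|\omega_0|>\sum_{u\ne0}|\omega_u|$ is uniformly stable.
\item[(c)] Fix any $s$ and a finite set of pixel values. For almost every probe, Assumption~\ref{ass} holds with common constants for all $n$ and all $z\in\mathcal Z$ with values in that set.
\end{enumerate}
\end{proposition}

From now on, positive constants $c,C,\dots$ may depend on $a,\ell,m,s,C_0,\theta$, on a bound for $\|\omega\|$, and on $\alpha$ or $\rho$. They never depend on $n$. For the rest of this section, Assumption~\ref{ass} holds and $0<\lambda\le\lambda_0$, where $\lambda_0\le1$ is a sufficiently small constant. We abbreviate $g_e=g_e(\hat z)$, $h_e=h_e(\hat z)$ and $D_j=D_j(\hat z)$.

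An edge is \emph{flat} if $\xi_e(z)=0$ and is a \emph{jump} otherwise. Fix an integer $L\ge1$. A jump is \emph{long} if it belongs to an animal of more than $L$ jumps. The \emph{disturbance} at an edge is
\[
\nu_e=b_e+\sum_{j:\,e\in W_j}\eta_j .
\]
The bias term $b_e$ is $0$ on flat edges and $\lambda$ on long jumps. On the remaining jumps,
\[
b_e=\lambda\ \text{ for \eqref{eq:aitv}},\qquad b_e=\lambda\rho'\big((\xi_e(z)-\sqrt\lambda)_+/\lambda\big)\ \text{ for \eqref{eq:sat}} .
\]
Thus every jump disturbs AITV, while a saturating penalty is disturbed mainly by long or faint jumps.

The analysis has three preliminary steps. Lemma~\ref{lem:contours} unwraps the phase error and splits it into contours. Lemma~\ref{lem:cost} estimates the cost of erasing contours. Proposition~\ref{prop:animal} shows that the local errors are small on average over connected sets. The proofs are in Appendix~\ref{app:stab}.

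\begin{lemma}\label{lem:contours}
There is a real function $\phi$, vanishing off $\Lambda$, with $e^{\ii\phi}=\sgn(\hat z/z)$ and the following properties. Write $\nabla_e\phi=g_e+2\pi k_e$ with $k_e\in\Z$.
\begin{enumerate}
\item[(a)] Every real $G$ vanishing off $\Lambda$ satisfies $\sum_e|2\pi k_e-\nabla_eG|\ge2\pi\sum_e|k_e|$.
\item[(b)] There is a finite family of contours with interiors in $\Lambda$, and real $c_\gamma\ne0$, such that
\[
\phi=\sum_\gamma c_\gamma\mathbf 1_{\inte\gamma},\qquad |\nabla_e\phi|=\sum_{\gamma\ni e}|c_\gamma| .
\]
\end{enumerate}
\end{lemma}

Let $\beta=1-\alpha$ for \eqref{eq:aitv}. For \eqref{eq:sat}, choose $\beta\in(0,1]$ with $\rho'(\beta)\ge\beta$. Put
\[
\lambda_*=\beta\lambda/2,\qquad y_e=h_e+\nu_e+|k_e|,\qquad p_e=2y_e-\lambda_*\mathbf 1\{e\text{ is flat or long}\}.
\]

\begin{lemma}\label{lem:cost}
Let $G$ be the sum of $c_\gamma\mathbf 1_{\inte\gamma}$ over a subfamily of these contours, and let $t_e=|\nabla_eG|$. Suppose that $w\in\mathcal Z$ and $\sgn w=e^{-\ii G}\sgn\hat z$. Then $\Reg(w)-\Reg(\hat z)\le\sum_e\Delta_e$ for some numbers $\Delta_e$, and the following hold.
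\begin{enumerate}
\item[(a)] $\Delta_e\le t_ep_e$ for every edge.
\item[(b)] If $k_e=0$ or $\nabla_eG=\nabla_e\phi$, then $|g_e(w)|\le|g_e|$ and $\Delta_e\le(\nu_e+\sqrt\lambda\,h_e)h_e$.
\item[(c)] If $|w|=|\hat z|$ on window $j$, then $f_j(w)-f_j(\hat z)\le C_1t(W_j)\,y(W_j)$.
\item[(d)] If $P$ is a path of more than $L$ distinct edges, then
\[
\cost(P):=p(P)+C_1\sum_{e\in P}\ \sum_{j:\,e\in W_j}y(W_j)\le Cy(P^{r_0})-\frac{\lambda_*|P|}{4L}.
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:animal}
There are constants $C_2\ge1$ and $c>0$ with the following property. Let $B=C_2L^4$ and $0<\delta\le c\lambda/(LB^2)$, and put
\[
\m_e=h_e^2+\nu_e^2+\delta|k_e|/B .
\]
Let $I$ be an animal such that $\nu^2(V)\le c\delta^2|V|/B$ for all animals $V\supset I$. Then $\m(P)\le\delta^2|P|$ for all animals $P\supset I$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $x$ be a pixel, let $r\ge L$ be an integer, and let $0<\nu_*\le c\lambda L^{-11}$. Suppose that
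\[
\nu^2(V)\le\nu_*^2|V|
\]
for every animal $V$ that contains $(x,x+\mathbf e_1)$ and has at least $r$ edges. Then every global minimizer of \eqref{eq:model}, with regularizer \eqref{eq:aitv} or \eqref{eq:sat}, satisfies
\[
|\hat z_x-z_x|\le CL^6r\,\nu_* .
\]
\end{theorem}

The hypothesis concerns only averages, so it allows isolated outliers of any size. If the disturbance is small everywhere, taking $r=L$ gives a uniform bound.

\begin{corollary}\label{cor:sup}
Suppose that $z$ has no long jumps and that $\xi_e(z)\ge\xi_0>0$ on every jump. Let $\eta=\max_j\eta_j$ and use a saturating penalty. There are $K,\lambda_1,C$, depending also on $L$ and $\xi_0$, such that $K\eta\le\lambda\le\lambda_1$ implies
\[
\|\hat z-z\|_\infty\le C\big(\eta+\lambda\rho'(\xi_0/2\lambda)\big).
\]
In particular, the capped penalty with small $\lambda$ recovers $z$ exactly from exact data.
\end{corollary}

\begin{remark}
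By Proposition~\ref{prop:examples}(c), the corollary applies to almost every probe, at any overlap, when the specimen consists of bounded inclusions of finitely many materials in a uniform background. The noise may be adversarial, and the inclusions may cover a fixed fraction of the image.
\end{remark}

\section{Recovery Results}\label{sec:rec}

The proofs for this section are in Appendix~\ref{app:rec}. In the first two theorems, the constants may also depend on $q$ and $\omega$, and $\hat z$ is any measurable choice of minimizer.

\subsection{Known probe}

\begin{theorem}\label{thm:threshold}
Let $z$ be the percolation object with parameter $q$, observed with noise of level $\sigma>0$.
\begin{enumerate}
\item[(a)] Let $q>1/2$, let $\omega$ be uniformly stable, and use a saturating penalty. There are $K,\lambda_1,C$ such that, whenever $K\sigma\le\lambda\le\lambda_1$,
\[
\sup_n\ \max_{x\in\Lambda}\ \E|\hat z_x-z_x|^2\le C\lambda^2 .
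\]
The same holds for AITV if $q>q_0$, where $q_0<1$ depends on $\alpha$ and the experiment.
\item[(b)] Let $q<1/2$, and let $\omega$ be any probe. If $x$ is at distance $r$ from the complement of $\Lambda$, then every estimator $\tilde z_x$ satisfies
\[
\E|\tilde z_x-z_x|^2\ge|z_x|^2\big(1-Cr^{-c\min(1,\sigma^2)}\big).
\]
\end{enumerate}
\end{theorem}

With $\lambda=K\sigma$, part (a) gives mean squared error $O(\sigma^2)$ for specimens of every size. In part (b), the zero estimator is asymptotically optimal in the interior, and any accurate reconstruction needs a dose of order at least $\log n$. Hence saturating penalties attain the information-theoretic threshold in $q$.

\subsection{Unknown probe}

In the blind model, we minimize \eqref{eq:model} jointly over $w\in\mathcal Z$ and over all probes in $\C^Q$, using only the observed windows.

\begin{theorem}\label{thm:blind}
Let $a=1$ and $q>1/2$, and use a saturating penalty with bounded $\rho$. For almost every uniformly stable $\omega$, there are $K,\lambda_1,C$ such that the following holds when $0<K\sigma\le\lambda\le\lambda_1$. For the percolation object with noise of level $\sigma$, joint minimizers $(\hat\omega,\hat z)$ satisfy
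\[
\lim_{n\to\infty}\Pb\Big(\min_{\vartheta}\|\hat\omega-e^{\ii\vartheta}\omega\|\le\lambda\Big)=1,\qquad
\limsup_{n\to\infty}\ \max_{x\in\Lambda}\ \E|\hat z_x-z_x|^2\le C\lambda^2 .
\]
\end{theorem}

The scan is a regular raster, and only the support of the probe is given. The penalty suppresses both the linear phase and the periodic artifacts throughout the image.

\subsection{Comparison with TV and AITV}

For an integer $T$ and a real $\epsilon$, define $z,z^\epsilon\in\mathcal Z$ on $\Lambda$ by
\[
z_x=\begin{cases}1,&x_2\in T^2\Z,\\ \exp\big(\tfrac{2\pi\ii}3\lfloor x_1/T\rfloor\big),&\text{otherwise},\end{cases}
\qquad z^\epsilon_x=z_x\,e^{-\ii\epsilon\lfloor x_1/T\rfloor}.
\]
Thus $z$ is a three-level grating crossed by thin channels of background. We perturb its data by setting $\sqrt{d_j}=M_j(z^\epsilon)$ for the windows contained in $\Lambda$ and $\sqrt{d_j}=M_j(z)$ for the others. Then $\eta_j\le C\epsilon$ for all $j$.

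\begin{theorem}\label{thm:tv}
Let $\omega$ be uniformly stable. Let $\Reg$ be $\lambda$ times the isotropic TV, or the AITV with $0\le\alpha<1$, of either $w$ or $\sgn w$. There are $T$ and $c,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] For every sequence of parameters $\lambda=\lambda_n\ge0$ and of global minimizers,
\[
\liminf_{n\to\infty}\ \min_\vartheta\ \frac1{n^2}\sum_{x\in\Lambda}|\hat z_x-e^{\ii\vartheta}z_x|^2\ge c .
\]
This also holds for exact data ($\epsilon=0$) and any fixed $\lambda>0$.
\item[(b)] For any saturating penalty, there are $K,C$ such that, for small $\epsilon$ and $\lambda=K\epsilon$, the same data give $\|\hat z-z\|_\infty\le C\epsilon$ for every $n$.
\end{enumerate}
\end{theorem}

The constant $c$ does not depend on $\epsilon$ or $\lambda$. The cause of the failure is that TV and AITV shrink each phase step slightly. On a grating these changes have the same sign, so they add up to a phase ramp.

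\section{Conclusion}\label{sec:conc}

We have shown that regularization can remove the dependence of ptychographic accuracy on the size of the specimen. For percolation objects, saturating penalties achieve this throughout the supercritical regime, and nothing achieves it in the subcritical regime. AITV achieves it when jumps are rare, but it can fail on objects that saturating penalties recover.

Our results concern global minimizers. We do not prove that ADMM or any other efficient method finds them, and we have not optimized the constants. We have verified Assumption~\ref{ass} only in the cases of Proposition~\ref{prop:examples}. The critical case $q=1/2$, the exact threshold for AITV, and blind recovery of absorbing objects remain open.

\appendix

\section{Proof of Proposition~\ref{prop:examples}}

We identify $\psi\in\C^Q$ with the polynomial $\sum_u\psi_uX^u$ in two variables. Its \emph{twin} is $\tilde\psi_u=\overline{\psi_{v-u}}$. The coefficients of the product $\psi\tilde\psi$ form the autocorrelation of $\psi$. Since $m\ge2\ell-1$, they are a fixed linear function of $|\F\psi|^2$. Hence the autocorrelations of $\omega\circ S_jw$ and $\omega\circ S_jz$ differ by at most $CD_j(w)$. The next lemma is a local Lipschitz form of the uniqueness theorem of Hayes \cite{Hayes}.

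\begin{lemma}\label{lem:window}
Let $\psi\in\C^Q$ be irreducible, with nonzero entries and $|\psi|\ne|\tilde\psi|$. There is $\kappa(\psi)<\infty$ such that every $\chi\in\C^Q$ lies within $\kappa(\psi)\,\big\||\F\chi|-|\F\psi|\big\|$ of a unimodular multiple of $\psi$ or of $\tilde\psi$.
\end{lemma}

\begin{proof}
If $\chi\tilde\chi=\psi\tilde\psi$, then $\psi$ divides $\chi$ or $\tilde\chi$. Comparing degrees shows that $\chi$ is a unimodular multiple of $\psi$ or $\tilde\psi$. The derivative of $\chi\mapsto\chi\tilde\chi$ at $\psi$ is $\chi\mapsto\chi\tilde\psi+\psi\tilde\chi$. Since $\psi$ does not divide $\tilde\psi$, its kernel is $\ii\mathbb R\psi$. This gives the estimate near the two circles of solutions. On the rest of a large ball it follows by compactness. For large $\chi$, use $\||\F\chi|-|\F\psi|\|\ge\|\chi\|-\|\psi\|$.
\end{proof}

The reducible polynomials form a null set \cite{HM}. So for a fixed window of $z$, the lemma applies to $\psi=\omega\circ S_jz$ for almost every $\omega$.

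\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) We use the extreme lags in Wigner distribution deconvolution \cite{RB}. Let $A_u(x)=w_{x+u}\bar w_x-z_{x+u}\bar z_x$, which has finite support. The lags $v$ and $v-\mathbf e_i$ of the autocorrelation give
\[
|A_v(j)|\le CD_j(w),\qquad
\big|\omega_{v-\mathbf e_i}\bar\omega_0A_{v-\mathbf e_i}(j)+\omega_v\bar\omega_{\mathbf e_i}A_{v-\mathbf e_i}(j+\mathbf e_i)\big|\le CD_j(w).
\]
The two coefficients have different moduli. A geometric series therefore gives $|A_{v-\mathbf e_i}(x)|\le C\sum_j\theta^{\|x-j\|}D_j(w)$ for some $\theta<1$. With $x'=x+\mathbf e_i-v$,
\[
\frac{w_{x+\mathbf e_i}}{w_x}=\frac{w_{x'+v}\bar w_{x'}}{w_{x'+v-\mathbf e_i}\bar w_{x'}},\qquad |w_x|^2=w_{x+v}\bar w_x\cdot\frac{w_x}{w_{x+v}} .
\]
The last fraction is a product of ratios between neighbors. All factors are bounded above and below, so $h_e(w)$ obeys a bound of the same form. The Cauchy--Schwarz inequality gives Assumption~\ref{ass}, after enlarging $\theta$. The constants are locally uniform in $\omega$.

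(b) This is the classical minimum-phase argument. On the unit torus, $\psi=\omega\circ S_jw$ equals $\psi_0(1+P)$. Here $P$ has no constant term, and the moduli of its coefficients sum to at most a constant less than $1$. The Fourier coefficients of $\log(1+P)$ are supported in $\mathbb N^2\setminus\{0\}$, and
\[
\log|\psi|=\log|\psi_0|+\operatorname{Re}\log(1+P).
\]
Hence $\log|\psi_0|$ and $\log(1+P)$ are obtained from $\log|\psi|$ by maps that are bounded on $L^2$. As $|\psi|$ is bounded above and below, $|\psi_0|$ and $P$ are Lipschitz functions of the autocorrelation. Thus $h_e(w)\le CD_j(w)$ for $e\in W_j$, locally uniformly in $\omega$.

(c) Only finitely many window contents occur. For almost every $\omega$, Lemma~\ref{lem:window} applies to all of them with a common constant. Let $e\in W_j$ and $j'=j+s\mathbf e_1$. We claim that $h_e(w)\le C(D_j(w)+D_{j'}(w))$. Since $h_e(w)$ is bounded, we may assume that the right side is small. It then suffices to exclude the twin alternative in window $j$.

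In that alternative, $|w_{j+v}|$ is close to $|\omega_0z_j/\omega_v|$. The pixel $j+v$ also lies in window $j'$, so $|w_{j+v}|$ is close to
\[
|z_{j+v}|\qquad\text{or}\qquad|\omega_{s\mathbf e_1}z_{j'+s\mathbf e_1}/\omega_{v-s\mathbf e_1}| .
\]
Neither number involves $\omega_0$. For almost every $\omega$, both differ from $|\omega_0z_j/\omega_v|$ for all of the finitely many values of $z$. This proves the claim.
\end{proof}

\section{Proofs of Section~\ref{sec:stab}}\label{app:stab}

\subsection{Proof of Lemma~\ref{lem:contours}}

Among the real functions that vanish off $\Lambda$ and satisfy $e^{\ii\phi}=\sgn(\hat z/z)$, choose one that minimizes $\sum_e|k_e|$.

(a) For $\tau$ uniform in $[0,1)$, let $G^\tau=2\pi\lfloor G/2\pi+\tau\rfloor$. Then $\phi-G^\tau$ is another such function, so $\sum_e|2\pi k_e-\nabla_eG^\tau|\ge2\pi\sum_e|k_e|$. The variable $\nabla_eG^\tau$ has mean $\nabla_eG$ and takes at most two consecutive values in $2\pi\Z$. The function $|2\pi k_e-\cdot|$ is affine between these values. Taking expectations proves (a).

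(b) Rotating $\nabla\phi$ by a right angle gives a finitely supported circulation on the dual lattice. Every such circulation is a sum of flows along simple cycles, with no cancellation on any edge. To see this, repeatedly subtract the largest possible flow along a directed cycle. A flow along $\gamma$ corresponds to a multiple of $\nabla\mathbf 1_{\inte\gamma}$. Every edge of $\gamma$ has an endpoint in $\Lambda$, and the complement of $\Lambda$ is connected and infinite. Hence $\inte\gamma\subset\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

Both regularizers are concave functions of the numbers $\xi_e$. At $\xi(\hat z)$ they have a supergradient $(\mu_e)$ with
\begin{equation}\label{eq:slope}
0\le\mu_e\le\lambda,\qquad \mu_e\ge\beta\lambda\quad\text{if }\xi_e(\hat z)\le\beta\lambda .
\end{equation}
Indeed, $\mu_e\in[(1-\alpha)\lambda,\lambda]$ for \eqref{eq:aitv}, and $\mu_e=\lambda\rho'(\xi_e(\hat z)/\lambda)$ for \eqref{eq:sat}. We take $\Delta_e=\mu_e(\xi_e(w)-\xi_e(\hat z))$, so that $\Delta_e\le\mu_et_e$. On a jump,
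\begin{equation}\label{eq:jump}
\mu_e\le b_e+\sqrt\lambda\,|g_e| .
\end{equation}
This is clear if $|g_e|\ge\sqrt\lambda$. Otherwise it follows from $\xi_e(\hat z)\ge\xi_e(z)-\sqrt\lambda$. By Lemma~\ref{lem:contours}(b), $\nabla_eG$ lies between $0$ and $\nabla_e\phi$, and $t_e$ is the sum of $|c_\gamma|$ over the chosen contours through $e$.

(a) If $k_e\ne0$ or $e$ is long, then $y_e\ge\lambda$, so $p_e\ge\lambda\ge\mu_e$. On the other jumps, \eqref{eq:jump} gives $\mu_e\le y_e\le p_e$. It remains to treat a flat edge with $k_e=0$. There $\xi_e(\hat z)=2\sin(|g_e|/2)$ and $|g_e(w)|=|g_e|-t_e$. By concavity of the sine,
\[
\Delta_e\le-\mu_et_e\cos(|g_e|/2).
\]
If $|g_e|\le\beta\lambda$, this is at most $-\lambda_*t_e$ by \eqref{eq:slope}. Otherwise $\Delta_e\le0\le t_ep_e$.

(b) In both cases, $g_e(w)$ lies between $0$ and $g_e$. So $\Delta_e\le0$ on a flat edge, and $\Delta_e\le\mu_e|g_e|$ on a jump. Now use \eqref{eq:jump}.

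(c) By \eqref{eq:upper} with $\hat z$ in place of $z$, the number $A=\|M_j(w)-M_j(\hat z)\|$ is at most $C\sum_{e\in W_j}\min(t_e,\pi)$. Also $\min(t_e,\pi)\le\pi y_e$, because $t_e\le|g_e|$ when $k_e=0$. Thus $A\le Ct(W_j)$ and $A\le Cy(W_j)$, and
\[
f_j(w)-f_j(\hat z)\le A(D_j+\eta_j+A/2)\le C_1t(W_j)\,y(W_j).
\]

(d) Any $L+1$ consecutive edges of $P$ include one that is flat or long. So $P$ contains at least $\lfloor|P|/(L+1)\rfloor\ge|P|/(4L)$ such edges. Each edge lies in boundedly many windows, which gives the other term. \qed

\subsection{Proof of Proposition~\ref{prop:animal}}

Since $\m$ has finite support, some animal $\Gamma\supset I$ maximizes $\m(P)-\delta^2|P|$ among the animals $P\supset I$. It suffices to prove $\m(\Gamma)\le\delta^2|\Gamma|$. Maximality gives
\begin{equation}\label{eq:max}
\m(P\setminus\Gamma)\le\delta^2|P|\qquad\text{whenever }P\cup\Gamma\text{ is an animal}.
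\end{equation}
We also use the elementary bound
\begin{equation}\label{eq:y}
y_e\le\delta+B\m_e/\delta .
\end{equation}
We will remove the error near $\Gamma$ and erase every contour that passes near $\Gamma$. These contours may travel arbitrarily far. Inequality \eqref{eq:max} ensures that erasing their distant parts lowers the energy.

\emph{Step 1: a neighborhood with little error near its boundary.} Let $H(i)=h^2(\Gamma^i)+\delta^2|\Gamma|$ for integers $i\ge0$. By \eqref{eq:max}, $H(i)\le C(1+i)^2H(0)$. Put $\varepsilon=\varepsilon_0/L$, where the small constant $\varepsilon_0$ is fixed in Step 3. Let $R$ maximize $e^{-\varepsilon i}H(i)$. Then $e^{\varepsilon R}\le C(1+R)^2$, so $R\le C\varepsilon^{-2}$, and
\begin{equation}\label{eq:layer}
h^2(\Gamma^{R+i}\setminus\Gamma^R)\le(e^{\varepsilon i}-1)H(R)\qquad(i\ge0).
\end{equation}
Define
\[
U=\Gamma^{R+r_0},\qquad U'=U^{L+2},\qquad V=\Gamma^{R+2r_0+L+2}.
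\]
Choose $C_2$, depending on $\varepsilon_0$, so that each ball of radius $R+2r_0+L+2$ has at most $B=C_2L^4$ edges. Then $|V|\le B|\Gamma|$.

We claim that $k_e=0$ on $V\setminus\Gamma$. Otherwise, \eqref{eq:max} applied to a shortest path from $\Gamma$ to $e$ would give $\delta/B\le B\delta^2$. This is false because $\delta<B^{-2}$.

\emph{Step 2: the competitor.} Let $G$ be the sum of $c_\gamma\mathbf 1_{\inte\gamma}$ over the contours that meet $U$, and let $t_e=|\nabla_eG|$. Define $w\in\mathcal Z$ by $\sgn w=e^{-\ii G}\sgn\hat z$, with $|w|=|z|$ at the endpoints of the edges of $U$ and $|w|=|\hat z|$ elsewhere. On $U$ we have $\nabla G=\nabla\phi$, so $h_e(w)=0$. On $V$ we have $h_e(w)\le h_e$, by Lemma~\ref{lem:cost}(b).

For each chosen contour $\gamma$, split $\gamma\setminus U$ into maximal arcs. Call an arc $P$ \emph{far} if it leaves $U'$, and give it the weight $c_P=|c_\gamma|$. Put
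\[
t'_e=\sum_{\text{far }P\ni e}c_P,\qquad X=\sum_et'_e=\sum_{\text{far }P}c_P|P| .
\]
Then $t'_e\le t_e$, with equality outside $U'$, and $t'_e=0$ on $U$.

A far arc $P$ has an edge adjacent to $U$, so it has more than $L$ edges. The set $P^{r_0}$ is disjoint from $\Gamma$. The larger set $P^{R+r_0+1}$ is connected, meets $\Gamma$, and has at most $B|P|$ edges. By \eqref{eq:max} and \eqref{eq:y}, $y(P^{r_0})\le2B^2\delta|P|$. Lemma~\ref{lem:cost}(d) and the bound on $\delta$ now give
\begin{equation}\label{eq:arc}
\cost(P)\le-\lambda_*|P|/(8L).
\end{equation}

\emph{Step 3: comparison of energies.} For every edge,
\[
\Delta_e\le t'_ep_e+\mathbf 1\{e\in U'\}(\nu_e+\sqrt\lambda\,h_e)h_e .
\]
Outside $U'$, or when $p_e\le0$, this follows from Lemma~\ref{lem:cost}(a). In the remaining case it follows from Lemma~\ref{lem:cost}(b). There are three types of windows.
\begin{enumerate}
\item If $W_j\subset U$, then $D_j(w)=0$. Hence
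\[
f_j(w)-f_j(\hat z)\le\tfrac12\eta_j^2-\tfrac12(D_j-\eta_j)^2\le\eta_j^2-\tfrac14D_j^2 .
\]
\item If $W_j$ meets $U'$ but is not contained in $U$, then $W_j\subset V\setminus\Gamma^R$. By \eqref{eq:upper}, $f_j(w)-f_j(\hat z)\le f_j(w)\le Ch^2(W_j)+\eta_j^2$.
\item If $W_j$ misses $U'$, then $|w|=|\hat z|$ and $t=t'$ on this window. Lemma~\ref{lem:cost}(c) applies.
\end{enumerate}
The terms $t'_ep_e$ and the windows of the third type contribute at most $\sum_Pc_P\cost(P)$ in total. Since $E(w)\ge E(\hat z)$, inequality \eqref{eq:arc} yields
\begin{equation}\label{eq:energy}
\frac14\sum_{W_j\subset U}D_j^2+\frac{\lambda_*X}{8L}\le Ch^2(V\setminus\Gamma^R)+C\nu^2(V)+\sum_{e\in V}(\nu_e+\sqrt\lambda\,h_e)h_e .
\end{equation}

By \eqref{eq:layer}, $h^2(V\setminus\Gamma^R)\le C\varepsilon_0H(R)$. Next, sum Assumption~\ref{ass} over $\Gamma^R$. A window that is not contained in $U$ is disjoint from $\Gamma^R$. So \eqref{eq:upper} and \eqref{eq:layer} give
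\begin{align*}
h^2(\Gamma^R)&\le C\sum_j\theta^{d(W_j,\Gamma^R)/2}D_j^2\\
&\le C\sum_{W_j\subset U}D_j^2+C\sum_{i\ge1}\theta^{i/2}(e^{\varepsilon i}-1)H(R)
\le C\sum_{W_j\subset U}D_j^2+C\varepsilon_0H(R).
\end{align*}
We combine these bounds with \eqref{eq:energy} and with $H(R)\le h^2(V)+\delta^2|\Gamma|$, and we apply Young's inequality to $\nu_eh_e$. The result is
\[
h^2(V)+\frac{\lambda X}{L}\le C(\varepsilon_0+\sqrt\lambda)\big(h^2(V)+\delta^2|\Gamma|\big)+C\nu^2(V).
\]
Here $C$ does not depend on $\varepsilon_0$ or $B$. Fix $\varepsilon_0$ and $\lambda_0$ small. By hypothesis, $\nu^2(V)\le c\delta^2|\Gamma|$. For small $c$, we conclude that
\begin{equation}\label{eq:half}
h^2(V)+\nu^2(V)+\lambda X/L\le\tfrac12\delta^2|\Gamma| .
\end{equation}

\emph{Step 4: the wrapping terms.} Apply Lemma~\ref{lem:contours}(a) to $G$. On $U$, we have $|2\pi k_e-\nabla_eG|=|g_e|$. Off $U$, this quantity is at most $2\pi|k_e|+t_e$. Moreover, $t_e\le|g_e|$ on $U'\setminus U$. Therefore, by Cauchy--Schwarz and \eqref{eq:half},
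\[
2\pi\sum_{e\in U}|k_e|\le\sum_{e\in U'}|g_e|+X\le\sqrt B\,\delta|\Gamma|+X .
\]
Since $B\ge1$ and $\delta\le\lambda/L$, it follows that $(\delta/B)\sum_{e\in\Gamma}|k_e|\le\frac16\delta^2|\Gamma|+\lambda X/L$. Together with \eqref{eq:half}, this gives $\m(\Gamma)\le\frac23\delta^2|\Gamma|$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sup}}

Let $I_i$ consist of the first $i$ edges of the staircase that starts at $x$ and moves alternately right and up. It is an animal. Take $\delta=C\sqrt B\,\nu_*$ with a large constant $C$. For small enough $c$ in the theorem, Proposition~\ref{prop:animal} applies with $I=I_r$. By \eqref{eq:y},
\begin{equation}\label{eq:yP}
y(P)\le2B\delta|P|\qquad\text{for all animals }P\supset I_r .
\end{equation}
Let $\gamma$ be a contour from Lemma~\ref{lem:contours} that encloses $x$. Then $\gamma$ meets $I_{|\gamma|}$, since otherwise its interior would occupy more than $|\gamma|$ rows and columns in total.

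Suppose that $|\gamma|>r$. The animal $\gamma^{r_0}\cup I_{|\gamma|}$ contains $I_r$ and has at most $C|\gamma|$ edges. By \eqref{eq:yP} and Lemma~\ref{lem:cost}(d),
\[
\cost(\gamma)\le\big(CB\delta-\lambda_*/(4L)\big)|\gamma|<0 .
\]
Let $w=\hat z\exp(-\ii c_\gamma\mathbf 1_{\inte\gamma})$. Lemma~\ref{lem:cost}(a) and (c) give $E(w)-E(\hat z)\le|c_\gamma|\cost(\gamma)<0$, a contradiction.

Hence every contour that encloses $x$ meets $I_r$. It follows that $|\phi_x|\le\sum_{e\in I_r}|\nabla_e\phi|\le2\pi y(I_r)$. Also $\big||\hat z_x|-|z_x|\big|\le y(I_r)$. Thus $|\hat z_x-z_x|\le CB\delta r\le CL^6r\nu_*$, which proves the theorem.

In the corollary, $\nu_e\le C\eta+\lambda\rho'(\xi_0/2\lambda)$ for all $e$ once $\sqrt\lambda\le\xi_0/2$. This is less than $c\lambda L^{-11}$ if $K$ is large and $\lambda_1$ is small. Apply the theorem with $r=L$, letting $\nu_*$ decrease to this bound. \qed

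\section{Proofs of Section~\ref{sec:rec}}\label{app:rec}

We use two facts about independent bond percolation on $\Z^2$. The critical probability is $1/2$ \cite{Kes}. Below it, the number of edges in the cluster of a given vertex has an exponential tail \cite[Theorem 6.75]{Gri}. We also need a standard estimate for lattice animals, in the following quantitative form.

\begin{lemma}\label{lem:prob}
Let $D\ge1$ and $0<\tau\le1$. Let $X_e\ge0$ be random variables such that any family indexed by edges at mutual distance greater than $D$ is independent. Suppose that $\E e^{X_e}\le1+c_0\tau^3/D^4$ for all $e$, where $c_0$ is a small absolute constant. Then for every edge $e_0$ and every $r$,
\[
\Pb\big(X(V)>\tau|V|\text{ for some animal }V\ni e_0\text{ with }|V|\ge r\big)\le C_{\tau,D}\,e^{-c_0\tau r/D^2}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=c_0\tau^3/D^4$. Color the edges with $\chi\le CD^2$ colors so that each color class is independent. H\"older's inequality gives $\E e^{X(U)/\chi}\le e^{\varepsilon|U|/\chi}$ for every finite set $U$.

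Let $R=\lceil C'(\chi/\tau)^2\rceil$. An animal of $N\ge R$ edges containing $e_0$ is traversed by a walk of $2N$ steps from $e_0$. Record the position of this walk every $R$ steps. There are at most $(CR^2)^{2N/R}$ possible records. The balls of radius $R$ around the recorded positions cover the animal, and their union has at most $CNR$ edges. By Markov's inequality, the probability for size $N$ is at most
\[
\exp\Big(N\Big[\frac{2\log(CR^2)}R+\frac{C\varepsilon R}\chi-\frac\tau\chi\Big]\Big)\le e^{-\tau N/(2\chi)},
\]
provided $C'$ is large and then $c_0$ is small. Sum over $N$. The constant $C_{\tau,D}$ covers the case $r<R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(a)}

For a saturating penalty,
\[
\nu_e^2/\lambda^2\le2\big(X^1_e+X^2_e+X^3_e+\rho'(\lambda^{-1/2})^2\big),
\]
where the three variables are defined as follows.
\begin{itemize}
\item $X^1_e$ indicates that $e$ belongs to an animal of more than $L$ closed edges.
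\item $X^2_e$ indicates that $e$ is a jump that is not long and has $\xi_e(z)\le2\sqrt\lambda$.
\item $X^3_e=\lambda^{-2}\big(\sum_{j:\,e\in W_j}\eta_j\big)^2$.
\end{itemize}
We verify Lemma~\ref{lem:prob} for each of them with $\tau=c'L^{-22}$, where $c'$ is a small constant.

The closed edges are dominated by subcritical percolation on the dual lattice. So $\Pb(X^1_e=1)\le Ce^{-cL}$, with constants depending only on $q$. The variable $X^1_e$ is determined by the edges within distance $L$ of $e$. The lemma therefore applies with $D=2L$ when $L$ is large. We fix such an $L$.

For $X^2$, condition on the open edges. Almost surely, the jumps are the edges joining distinct clusters. Each jump $e$ lies on the outer boundary of one of its two clusters that is finite. This boundary is a contour of jumps. If $e$ is not long, that cluster has diameter at most $L$. For edges at mutual distance greater than $CL$, each such cluster contains an endpoint of only one of the edges. Their phase increments are therefore independent and uniform. Hence $\Pb(X^2_e=1)\le C\sqrt\lambda$, and the lemma applies for small $\lambda$.

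For $X^3$, condition on $z$ and take $D=r_0$. A Poisson variable $Y$ with mean $\mu$ satisfies $\Pb(|\sqrt Y-\sqrt\mu|\ge t)\le2e^{-t^2}$. This follows from the Chernoff bound and the inequality $k\log(k/\mu)-k+\mu\ge(\sqrt k-\sqrt\mu)^2$. In both noise models, therefore, $\E e^{\eta_j^2/(4\sigma^2)}\le C$. By the H\"older and Jensen inequalities, $\E e^{X^3_e}\le1+C/K^2$ for large $K$.

Finally, $\rho'(\lambda^{-1/2})^2\le\tau$ for small $\lambda$. So for each $x$ and each integer $r\ge L$, the hypothesis of Theorem~\ref{thm:main} holds with $\nu_*=\sqrt{8\tau}\,\lambda$, except with probability $Ce^{-cr}$. Thus
\begin{equation}\label{eq:tail}
\Pb(|\hat z_x-z_x|>C\lambda r)\le Ce^{-cr},
\end{equation}
and summing over $r$ proves the claim.

For AITV, take $L=1$. Then $b_e\le\lambda\mathbf 1\{e\text{ is closed}\}$. These indicators are independent and have mean at most $1-q$, so the lemma applies to them for $q$ near $1$. The noise is treated as before. \qed

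\subsection{Proof of Theorem~\ref{thm:threshold}(b)}

We may assume that $r$ is large. In this proof, distances between pixels are in the maximum norm. Let $\mathcal G$ be the event that every cluster within distance $r/2$ of $x$ has diameter at most $r^{1/4}$. Then $\Pb(\mathcal G^c)\le Cr^2e^{-cr^{1/4}}$.

Consider the radii $R_i=8^i$ in $[\sqrt r,r/8]$. There are at least $c\log r$ of them. Let $\psi_i(x')$ be the maximum of $\min\big(1,(2-\|\cdot-x\|_\infty/R_i)_+\big)$ over the cluster of $x'$. On $\mathcal G$, this function equals $1$ at $x$ and vanishes on the infinite cluster. Its gradient is supported in the annulus $A_i=\{R_i/2\le\|\cdot-x\|_\infty\le3R_i\}$, and
\[
\sum_e|\nabla_e\psi_i|^2\le Y_i:=\frac C{R_i^2}\sum_{x'\in A_i}\Big(1+\min\big(r^{1/4},\text{diameter of the cluster of }x'\big)\Big)^2 .
\]
The variables $Y_i$ depend on disjoint sets of edges, so they are independent. They satisfy $\E Y_i\le C_3$. Call $i$ \emph{good} if $Y_i\le2C_3$, which has probability at least $1/2$.

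Let $\zeta_i$ be independent uniform signs, and let $t=c\min(1,\sigma)$. On $\mathcal G$, replace $z$ by
\[
z'=z\exp\Big(\ii t\sum_{\text{good }i}\zeta_i\psi_i\Big),
\]
and set $z'=z$ otherwise. Each $\psi_i$ is constant on clusters, so $z'$ has the same law as $z$. Generate the data from $z'$, and reveal $z$ and the open edges to the estimator. No window meets two annuli, and $M_j$ ignores a constant phase. So the signs are independent under the posterior.

In both noise models, the total variation distance between the data laws for two amplitude vectors is at most their Euclidean distance divided by $\sigma$. For Poisson data this follows from the Hellinger affinity, which is $\exp(-\|M-M'\|^2/2\sigma^2)$. By \eqref{eq:upper}, the two values of a good $\zeta_i$ give laws at distance at most $Ct\sqrt{C_3}/\sigma\le1/2$, if $c$ is small. The posterior mean $\bar\zeta_i$ therefore satisfies $\E\bar\zeta_i^2\le\E|\bar\zeta_i|\le1/2$.

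The posterior mean of $e^{\ii t\zeta_i}$ has squared modulus $\cos^2t+\bar\zeta_i^2\sin^2t$. Multiplying over the good indices and averaging, we get
\[
\E\big|\E[\sgn z'_x\mid\text{data and revealed information}]\big|^2\le\Pb(\mathcal G^c)+\big(1-\tfrac14\sin^2t\big)^{c\log r}.
\]
The right side is at most $Cr^{-c\min(1,\sigma^2)}$. The posterior mean minimizes the squared error, so the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}

Let $N$ be the number of observed windows. Let $Z$ be the stationary field obtained from the construction of Section~\ref{sec:random} with all edges of $\Z^2$ random. We can couple $z$ and $Z$ so that, in $\Lambda$, they differ only on finite clusters of $Z$ that leave $\Lambda$. These clusters cover a vanishing expected fraction of $\Lambda$. By the ergodic theorem, the frequency of any local event among the windows converges in probability to its probability under $Z$. We use this for finitely many events. All statements below hold with probability tending to one.

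By Fubini's theorem, for almost every $\omega$, Lemma~\ref{lem:window} applies to $\omega$ and, almost surely, to $\omega\circ S_0Z$. Fix a small $\tau>0$. The constants $C$ below do not depend on $\tau$. Choose $\kappa_0$ with $\Pb(\kappa(\omega\circ S_0Z)>\kappa_0)<\tau$. We take $\sigma^2\le\tau\lambda^2$, and we take $\lambda$ small in terms of $\tau$ and $\kappa_0$.

Let $\hat D_j=\big\||\F(\hat\omega\circ S_j\hat z)|-M_j(z)\big\|$. Comparing with $(\omega,z)$ and using $\sum_j\eta_j^2\le C\sigma^2N$, we obtain
\begin{equation}\label{eq:blind}
\tfrac14\sum_j\hat D_j^2+\Reg(\hat z)\le\Reg(z)+C\tau\lambda^2N .
\end{equation}
As $\rho$ is bounded, $\Reg(z)\le C\lambda^2N$. Hence all but $3\tau N$ windows are \emph{regular}, meaning that $\kappa(\omega\circ S_jz)\le\kappa_0$ and $\hat D_j\le\tau/\kappa_0$.

In a regular window, $\hat\omega\circ S_j\hat z$ is within $\tau$ of a unimodular multiple of $\omega\circ S_jz$ or of its twin. Since $|\hat z|=|z|=1$, the vector $|\hat\omega|$ is within $\tau$ of $|\omega|$ or of $|\tilde\omega|$, respectively. These two vectors differ, so for small $\tau$ the same alternative holds in all regular windows.

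Let $\Theta_e(w)$ be the phase increment of $w$ along $e$, modulo $2\pi$. There are numbers $c_e$, independent of $j$, such that for all regular $j$ and all $e\in W_0$,
\begin{equation}\label{eq:gauge}
\Theta_{j+e}(\hat z)=\Theta_{j+e^*}(z)+c_e+O(\tau).
\end{equation}
Here $e^*=e$ in the first alternative. In the twin alternative, $e^*$ is the reflection of $e$ in the center of $Q$.

Suppose that the twin alternative holds. Let $e$ be a vertical edge in the last column of $Q$. Then $j+e$ lies in both windows $j$ and $j+s\mathbf e_1$. By \eqref{eq:gauge}, the difference
\[
\Theta_{j+e^*}(z)-\Theta_{j+e^*+2s\mathbf e_1}(z)
\]
lies in one arc of length $O(\tau)$ for all but $O(\tau)N$ windows. However, with probability $(1-q)^4$, the lower endpoint of $j+e^*$ is a cluster by itself, and then this difference is uniform. Every arc of length $O(\tau)$ lies in a member of a fixed finite family of such arcs. So the ergodic theorem gives a contradiction for small $\tau$.

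Thus $e^*=e$. On a jump, the increment of $z$ is uniform. By \eqref{eq:gauge} and the same use of arcs, at most $C\tau N$ jumps have $\xi_e(\hat z)\le\tau$. For small $\lambda$, we also have $\rho(\tau/\lambda)\ge\rho(\infty)-\tau$. So the jumps contribute at least $\Reg(z)-C\tau\lambda^2N$ to $\Reg(\hat z)$, and \eqref{eq:blind} improves to
\[
\sum_j\hat D_j^2+\lambda^2\sum_{e\text{ flat}}\rho(\xi_e(\hat z)/\lambda)\le C\tau\lambda^2N .
\]

A positive fraction of the windows, independent of $\tau$, have only open edges. In such a window, $\omega\circ S_jz$ is a unimodular multiple of $\omega$. One of these windows has $\hat D_j^2\le C\tau\lambda^2$ and $\rho(\xi_e(\hat z)/\lambda)\le C\tau$ for all $e\in W_j$. Since $\rho(t)\ge\beta\min(t,\beta)$, the object $\hat z$ is within $C\tau\lambda$ of a constant there. Apply Lemma~\ref{lem:window} to $\omega$ in this window. The twin is excluded because $|\hat\omega|$ is close to $|\omega|$. We obtain
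\[
\min_\vartheta\|\hat\omega-e^{\ii\vartheta}\omega\|\le C\sqrt\tau\,\lambda .
\]

Finally, $\hat z$ minimizes \eqref{eq:model} with the probe $\hat\omega$ held fixed. After multiplication by a constant phase, this probe lies in the neighborhood of $\omega$ where Assumption~\ref{ass} holds uniformly. Relative to it, each $\eta_j$ increases by at most $C\sqrt\tau\,\lambda$. Theorem~\ref{thm:main} is deterministic, so it does not matter that $\hat\omega$ depends on the data. For small $\tau$, the proof of \eqref{eq:tail} applies, apart from one event whose probability tends to zero and which does not depend on $x$. Since $|\hat z_x-z_x|\le2$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

The jumps of $z$ have size $\sqrt3$, and they form animals of at most $CT^2$ edges. So part (b) follows from Corollary~\ref{cor:sup} and Proposition~\ref{prop:animal}'s standing hypothesis, Assumption~\ref{ass}, which holds by uniform stability.

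For part (a), rescale $\lambda$ so that $\Reg(w)=\lambda\sum_x\Phi(|\nabla_1\mathsf w_x|,|\nabla_2\mathsf w_x|)$. Here $\mathsf w$ is $w$ or $\sgn w$, the symbol $\nabla_i$ is the forward difference in direction $\mathbf e_i$, and $\Phi$ is Lipschitz with $\Phi(t_1,t_2)\ge\Phi(t_1,0)=t_1$. We write $\langle\cdot\rangle$ for a sum over $\Lambda$ divided by $n^2$. Boundary effects contribute $o(1)$ to such averages. By passing to a subsequence, we may assume that $\lambda_n\to\lambda\in[0,\infty]$. Constants do not depend on $T$ until $T$ is fixed.

Call a row \emph{ordinary} if it is neither a channel nor adjacent to one. The other rows have density $3/T^2$. On ordinary rows, $z^\epsilon$ has no vertical differences, and its phase rises by $\varphi=2\pi/3-\epsilon$ once every $T$ pixels. Let $\epsilon,t\in[0,1]$. Passing from $z^\epsilon$ to $z^{\epsilon+t}$ changes only the increments between stripes, each by $t$. On ordinary rows, each of these differences shrinks by at least $t\cos(\varphi/2)\ge t/2$. For large $T$, it follows that
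\begin{equation}\label{eq:ramp}
\frac1{n^2}\sum_jf_j(z^{\epsilon+t})\le\frac{C_4t^2}T+o(1),\qquad
\frac{\Reg(z^{\epsilon+t})-\Reg(z^\epsilon)}{n^2}\le-\lambda_n\Big(\frac t{4T}-o(1)\Big),
\end{equation}
where $C_4\ge1$.

\emph{Small $\lambda$.} Define $g$ and $h$ for $\hat z$ relative to $z^\epsilon$. Let $\mathcal D=\langle h^2\rangle$, and let $\langle g\rangle$ be the average of the horizontal increments. Assumption~\ref{ass} at $z^\epsilon$ gives $n^{-2}\sum_jf_j(\hat z)\ge c\mathcal D-o(1)$.

Take $w=\hat z$. Along an ordinary row, the triangle inequality gives
\[
\sum_x|\nabla_1\mathsf w_x|\ge\frac1T\sum_x|\mathsf w_{x+T\mathbf e_1}-\mathsf w_x|-O(T).
\]
Let $G_x$ be the sum of the $T$ increments $g$ from $x$ to $x+T\mathbf e_1$. By Taylor's theorem,
\[
|\mathsf w_{x+T\mathbf e_1}-\mathsf w_x|\ge2\sin\frac\varphi2+G_x\cos\frac\varphi2-\frac{G_x^2}4-(1-|\mathsf w_x|)-(1-|\mathsf w_{x+T\mathbf e_1}|).
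\]
The other rows contribute at most $C\sqrt{\mathcal D}/T$, both to the change in $\Reg/(\lambda_nn^2)$ and to $\langle g\rangle$. This follows from the Lipschitz property of $\Phi$ and Cauchy--Schwarz. Averaging, we obtain for finite $\lambda$
\[
\frac{E(\hat z)-E(z^\epsilon)}{n^2}\ge c\mathcal D+\lambda\Big(\langle g\rangle\cos\frac\varphi2-T\mathcal D-\frac{C\sqrt{\mathcal D}}T\Big)-o(1).
\]
Let $\lambda\le\lambda_1$, where $\lambda_1\le\min(1,c/2T)$. By \eqref{eq:ramp} with $t=\lambda/(8C_4)$, the left side is at most $-c'\lambda^2/T+o(1)$. Young's inequality gives
\[
\frac c4\mathcal D+\lambda\langle g\rangle\cos\frac\varphi2\le\frac{C\lambda^2}{T^2}-\frac{c'\lambda^2}T+o(1).
\]
Now fix $T$ so large that the first two terms on the right sum to at most $-c'\lambda^2/2T$. Since $|\langle g\rangle|\le\sqrt{\mathcal D}$, we conclude that
\[
\mathcal D\le C\lambda^2+o(1),\qquad\langle g\rangle\le-c\lambda+o(1).
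\]
This includes the case $\lambda=0$.

Let $\tilde g=g-\epsilon$ on the horizontal edges between stripes, and $\tilde g=g$ on the other horizontal edges. Modulo $2\pi$, these are the increments of $\psi=\arg(e^{-\ii\vartheta}\hat z/z)$, for any $\vartheta$. With $\mu=\lambda+\epsilon>0$,
\[
\langle\tilde g\rangle\le-c\mu+o(1),\qquad\langle\tilde g^2\rangle\le C\mu^2+o(1).
\]
Telescoping $\sin\psi$ along the rows gives $|\langle\tilde g\cos\psi\rangle|\le\frac12\langle\tilde g^2\rangle+o(1)$. For small $\lambda_1$ and $\epsilon_0$, it follows that $\langle(1-\cos\psi)\tilde g\rangle\le-c\mu/2+o(1)$. By Cauchy--Schwarz, $\langle(1-\cos\psi)^2\rangle\ge c''-o(1)$, where $c''>0$ does not depend on $\mu$ or $\vartheta$. The claim follows from
\[
|\hat z_x-e^{\ii\vartheta}z_x|^2\ge2a(1-\cos\psi_x)\ge a(1-\cos\psi_x)^2 .
\]

\emph{Large $\lambda$.} Let $\lambda>\lambda_1$. Put $t=\lambda_1/(8C_4)$ and take $\epsilon_0\le t$. The fidelity term of $z^t$, divided by $n^2$, is at most $C_4t^2/T+o(1)$. Comparing $\hat z$ with $z^t$, and using the second bound in \eqref{eq:ramp} with $z^0=z$ as the base point, we get
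\[
\frac{\Reg(\hat z)-\Reg(z)}{\lambda_nn^2}\le-\frac t{8T}+o(1).
\]
The left side is at least $-C\langle|\hat z-e^{\ii\vartheta}z|\rangle-o(1)$ for every $\vartheta$. This proves the claim in the remaining case. \qed

\end{document}
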